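# The Exchange Rate Between Information and Users in Federated Learning Contracts

Claude

*Autonomous unpublished manuscript*

***Abstract*— A federated learning server that knows only the distribution of user types must post its contract before it learns who is present. How many extra users make up for this? We answer the question in the model of Ding, Fang, and Huang. Suppose that only costs are private and that the server must obtain some data. For every cost distribution, the best contract for $3k+1$ users then costs between $1$ and $1.342$ times as much as the optimal auction for $2k+1$ users. We find the best constants for every population size. To stay within a bounded factor of the complete-information cost with $N$ users, $3N/2$ users are necessary and sufficient, and we compute the exact factor at this threshold. For the full problem, with private delays and a capped loss, we give a closed-form contract within a factor $3/2$ of the optimal one. With private delays, however, no number of users gives a bounded factor against complete information.**

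***Index Terms*— Federated learning, contract design, procurement auction, competition complexity.**

## I. Introduction

### A. Background and Motivations

Federated learning trains a model on users' devices, and the users must be paid for their work. A common design is a posted contract: the server announces a deadline and a menu of workloads and rewards, and each user picks an item.

Ding, Fang, and Huang [1] studied this design when costs and delays are private. With IID data, they showed that a head count of the types is as good as complete information. The hard case is *strongly incomplete information*, where only the type distribution is known. For that case they proposed a two-part uniform (TPU) contract, which has one nonzero item.

A server without the head count has two remedies. It can collect reports before assigning work, that is, run an auction. Or it can keep the posted contract and recruit more users. This suggests three questions:

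- *How many users does a contract need to match an auction?*
- *How many does it need to compete with complete information?*
- *Is an unknown delay as easy to compensate for as an unknown cost?*

### B. Contributions

We treat every accuracy loss of the form $(\text{data})^{-\alpha}$ with $0<\alpha\le1$. For the exponent $\alpha=1/2$ of [1], the results are as follows.

- *A two-thirds law.* The optimal contract for $M$ users is equivalent to the optimal auction for $(2M+1)/3$ users, up to sharp constants. No regularity of the distribution is needed (Theorem 1).
- *A threshold against complete information.* The worst-case ratio to a fully informed server with $N$ users is finite exactly when $M\ge 3N/2$. We find its value at the threshold and its order everywhere above it (Theorem 2).
- *A closed-form contract.* We solve the nonconvex design problem [1, Problem 3] within a factor $3/2$ on every instance (Theorem 3). No fixed number of items achieves any constant factor (Proposition 2).
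- *A separation of the two dimensions.* With private delays, the worst-case ratio to complete information is infinite for every $M$. We determine its growth rate (Theorem 4).

### C. Related Work

Contracts for federated learning appear in [1], [2]. The closest results are in [1], which bounds the additive loss of TPU contracts and shows that it vanishes for a fixed distribution as the population grows. Our guarantees are multiplicative and uniform over distributions and population sizes.

Our auction benchmark is classical. It combines Myerson's ironed virtual costs [3] with variable-quantity procurement [4]. Recent papers design such auctions for statistical losses [5], [6]. Buying data according to an inverse power of cost appears in [7], and [8] gives sharp prior-free guarantees for one seller and power utility. We know of no earlier determination of the market size at which a posted menu matches an auction in this setting.

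Measuring a mechanism in extra participants is due to Bulow and Klemperer [9]; see also [10], [11]. For sequential cost minimization, Azar and Biran [12] show that the number of market copies needed grows with an instance parameter. Data is divisible, and in our setting a fixed multiple suffices. Our sharp constant uses the homogeneous-kernel method for Hardy–Hilbert inequalities [13, Ch. IX].

## II. System Model

### A. Users and Contracts

There are $M$ users. Their types $(\theta,t)$ are drawn independently from a known distribution with finite support. Here $\theta>0$ is the cost per unit of data and $t\ge0$ is the delay.

A contract consists of a deadline $\tau\ge0$ and a menu of items $(s,r)$ that includes $(0,0)$. The data size $s\ge0$ and the reward $r$ are totals over all training rounds. A user is *eligible* if $t\le\tau$. An eligible user picks an item maximizing $r-\theta s$, breaking ties as the server directs. Other users pick $(0,0)$.

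An *increment* is a fixed amount of data at a fixed unit price. To offer several increments, the server posts all their subset sums. An eligible user then takes exactly those whose price covers his cost.

### B. Server's Cost

Fix $0<\alpha\le1$ and put $\beta=\alpha/(1+\alpha)$. If the total data is $S$ and the total payment is $P$, the server's cost is

$$W=\min\{(1-\beta)S^{-\alpha}+\tau,\ C\}+\beta P. \tag{1}$$

The constant $C$ is the loss from not training, and it exceeds every delay. For $\alpha=1/2$, this is the cost of [1] after a change of units. These units are convenient because the weighted AM–GM inequality gives

$$\min_{s>0}\ \big[(1-\beta)as^{-\alpha}+\beta bs\big]=a^{1-\beta}b^\beta\qquad(a,b>0). \tag{2}$$

### C. Information Scenarios

Let $V_M$ be the least expected cost of a contract that depends only on the distribution and on $M$. This is the value of [1, Problem 3].

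A server with complete information and $N$ users either buys from a user minimizing $G=t+\theta^\beta$ or does not train. By (2), its expected cost is

$$B_N=\mathbb E\min\{C,G_1,\dots,G_N\}.$$

A head count of the types achieves the same cost [1, Theorem 2].

The *cost-only model* is the case $t\equiv0$, $C=\infty$. For a fixed distribution, optimal costs converge to their values in this model as $C\to\infty$. Indeed, contracts of bounded cost, with one item per type, lie in a compact set on which the expected cost is continuous and increases with $C$. Our worst-case examples therefore persist for large finite $C$.

### D. Virtual Costs and Lower Bounds

Fix a deadline at which some type is eligible. Let $\theta_1<\dots<\theta_I$ be the eligible costs, and let $q_i=\Pr(t\le\tau,\theta\le\theta_i)$, with $q_0=0$. Give each user a *rank* $U$, uniform on $(0,1)$ and independent across users. It lies in $(q_{i-1},q_i]$ exactly when the user is eligible with cost $\theta_i$.

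Let $R$ be the greatest convex minorant of the points $(0,0)$ and $(q_i,q_i\theta_i)$. Denote its vertices by $0=a_0<\dots<a_k=q_I$ and its slopes by $0<\varphi_1<\dots<\varphi_k$. We call $(a_{j-1},a_j]$ *block $j$*. The *virtual cost* is $\varphi(u)=\varphi_j$ on block $j$, and we write $w_j=1-a_j$.

The first lemma is standard [3].

*Lemma 1:*

1. *Every contract satisfies $\mathbb E r\ge\mathbb E[\varphi(U)s]$ for each user. In the cost-only model, so does every Bayesian incentive compatible, interim individually rational mechanism.*
2. *Any sizes $s_1\ge\dots\ge s_k\ge s_{k+1}=0$ for the blocks are implemented with equality by offering the increments $s_j-s_{j+1}$ at unit prices $R(a_j)/a_j$.*
3. *Every positive nondecreasing step function $\varphi$ on $(0,1]$ is the virtual cost of some distribution. Its cost at rank $u$ can be made uniformly as close as desired to $u^{-1}\int_0^u\varphi$.*

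Appendix I gives the proof. Throughout, we use

$$m=\frac M{1+\alpha},\qquad n=1+\frac{M-1}{1+\alpha},\qquad p=\frac M\alpha .$$

These satisfy $n=m+\beta$, $p\beta=m$, and $M-n=\beta(M-1)=\alpha(n-1)$. We set $\infty\cdot0=0$.

*Lemma 2: Let $Y\in[0,\infty]$ be a function of the ranks such that $\mathbb E[Y\mid U_v]\le\varphi(U_v)$ whenever user $v$ is eligible. Then every contract with deadline $\tau<C$ has*

$$\mathbb EW\ge\tau+\mathbb E\min\{Y^\beta,C-\tau\}.$$

*Lemma 3: Every contract with deadline $\tau<C$ has $\mathbb EW\ge\min_{0\le l\le k}H(\tau,l)$, where*

$$H(\tau,l)=\tau+\sum_{j\le l}\varphi_j^\beta\,(w_{j-1}^n-w_j^n)+(C-\tau)w_l^M. \tag{3}$$

Both lemmas are proved in Appendix II. The variable $Y$ acts as a shadow price for data. It may be very large when all users are expensive, because a user's choice cannot depend on that event.

## III. Contract Design for Users With Private Costs

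This section uses the cost-only model unless stated otherwise.

### A. Comparison With the Optimal Auction

For real $\nu\ge1$, define

$$A_\nu=\int_0^1\varphi(u)^\beta\,\nu(1-u)^{\nu-1}\,du. \tag{4}$$

For integer $\nu$, this is the least expected cost of any Bayesian incentive compatible, interim individually rational mechanism with $\nu$ users (Appendix I). Define also

$$\bar s_j=\varphi_j^{\beta-1}\,\frac{w_{j-1}^n-w_j^n}{n(w_{j-1}-w_j)},\qquad J=\frac{\Gamma(1+\alpha/M)^M}{\Gamma(1+\alpha)},\qquad K_M=\frac Mn\,J^{1-\beta}. \tag{5}$$

*Theorem 1: For every $M\ge1$ and every cost distribution,*

$$A_n\le V_M\le K_MA_n .$$

*The contract with sizes $J^{1-\beta}\bar s_j$ satisfies the upper bound. For every $M$, both constants $1$ and $K_M$ are best possible. Moreover, with $\gamma$ denoting Euler's constant,*

$$K_M<K_\infty:=\lim_{M\to\infty}K_M=(1+\alpha)\left(\frac{e^{-\gamma\alpha}}{\Gamma(1+\alpha)}\right)^{1/(1+\alpha)} .$$

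*Corollary 1: If $N>n$, then $\sup V_M/A_N=\infty$. If $N<n$, then $\inf V_M/A_N=0$. Both statements hold already over distributions with two types.*

Appendix III contains the proofs. For $\alpha=1/2$, we have $K_\infty=1.3412\ldots$ and $n-1=\frac23(M-1)$. Posting a contract thus wastes one third of each user's competitors. The rate is exact to a single user. Against an auction with $2k+1$ users, a contract with $3k$ users can be arbitrarily worse, and one with $3k+2$ users can be arbitrarily better.

To see where $n$ comes from, let the virtual cost be $1$ with probability $w$ and negligible otherwise. An auction with $\nu$ users costs about $w^\nu$. In a contract, the expensive item is useful with probability $w^M$, but each user takes it with probability $w$. By (2), this insurance costs $(w^M)^{1-\beta}w^\beta=w^n$.

### B. Comparison With Complete Information

Let $\rho(M,N)$ be the supremum of $V_M/B_N$ over all cost distributions.

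*Theorem 2:*

1. *If $M<(1+\alpha)N$, then $\rho(M,N)=\infty$.*
2. *If $M=(1+\alpha)N$, then $\rho(M,N)=(1+\alpha)J^{1-\beta}(M/\alpha)^\beta$.*
3. *If $M\ge(1+\alpha)N$, then, with implied constants depending only on $\alpha$,*

$$\rho(M,N)=\Theta\!\left(\Big(\frac{M}{M-(1+\alpha)N+1}\Big)^{\beta}\right).$$

The proof is in Appendix IV. For $\alpha=1/2$, recruiting 49% more users gives no guarantee. Recruiting 50% more gives a factor of order $N^{1/3}$, and 51% more gives an absolute constant.

Above the threshold, a constant factor survives both a finite cap and non-identical users.

*Proposition 1: Let delays be zero and $C<\infty$. Consider independent users with arbitrary finitely supported cost distributions and complete-information cost $B$. Enlarge the population so that each distribution occurs at least $c>1+\alpha$ times as often. Then a single menu for the enlarged population has expected cost at most*

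$$4\Big(2+\frac{\alpha c}{c-1-\alpha}\Big)^\beta B.$$

### C. Contracts With Few Items

The contracts above insure the server at many cost levels. Such insurance is necessary.

*Proposition 2: For every $M$ and $d\ge1$, the best contract with at most $d$ nonzero items can cost an arbitrarily large multiple of $V_M$, even with only $d+1$ types.*

Appendix V proves both propositions. The case $d=1$ is the TPU contract. This is consistent with its asymptotic optimality in [1], where the distribution is fixed before the population grows.

## IV. Contract Design for Users With Private Costs and Delays

We now allow any joint distribution of $(\theta,t)$ and any finite $C$.

### A. A Closed-Form Contract

Let $(\tau^*,l^*)$ minimize (3), with $\tau$ ranging over the delays in the support. Write $H^*$ for the minimum.

*Theorem 3: Set the deadline to $\tau^*$. Assign size $\bar s_j$ to each block $j\le l^*$ and zero to the others. This contract satisfies*

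$$H^*\le V_M\le\mathbb EW\le\frac MnH^*<(1+\alpha)V_M .$$

Appendix VI gives the proof. The construction takes one planar convex hull for each candidate deadline. It needs no search over subsets of types and no sum over head counts.

### B. Comparison With Complete Information

*Theorem 4: For all $M,N\ge1$,*

$$\frac{V_M}{B_N}\le4\Big(\frac C{B_N}\Big)^{N/(M+N)},$$

*and a TPU contract achieves this bound. Conversely, for every $\Lambda>1$, there is a sequence of two-type instances with $C/B_N\to\Lambda$ and $\liminf V_M/B_N\ge\Lambda^{N/(M+N)}$.*

This is also proved in Appendix VI. Under complete information, cost and delay matter only through the index $G$, as [1] observed. Under strongly incomplete information they behave differently. The server can insure against high costs by buying a little from expensive users. Admitting a slow user, however small his workload, requires a longer deadline for everyone.

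## V. Numerical Illustration

Take $\alpha=1/2$. Table I evaluates Theorem 1, and Theorem 2 gives $\rho(3,2)\approx2.54$.

**TABLE I. Equivalent auction size and sharp factor**

| Contract users $M$ | 1 | 4 | 10 | 100 |
|---|---|---|---|---|
| Auction users $n$ | 1 | 3 | 7 | 67 |
| $K_M$ | 1 | 1.231 | 1.295 | 1.336 |

For a cost-only example, let four users have cost $1$ or $365$ with equal probability. The virtual costs are $1$ and $729$, so $A_3=2$ and $A_4=1.5$. The contract of Theorem 1 has sizes $J^{2/3}(7/12,\,1/972)$ and costs about $2.12$. The best TPU contract must serve both types and costs $365^{1/3}\approx7.15$.

## VI. Conclusion

With private costs, information and users trade at the rate $1+\alpha$, which is set by the learning curve alone. With private delays there is no finite rate. Our results assume IID training data and unlimited data per user, as in [1, Sec. III], and the unbounded ratios of Section III require widely spread costs. The exact value of $\rho$ above the threshold and the best constant in Theorem 3 remain open.

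## Appendix I: Proof of Lemma 1 and Formula (4)

Let $x_i$ and $r_i$ be the mean size and reward of an eligible user with cost $\theta_i$, and put $x_{I+1}=r_{I+1}=0$. The incentive and participation constraints give $x_i\ge x_{i+1}$ and $r_i-r_{i+1}\ge\theta_i(x_i-x_{i+1})$. Summing by parts,

$$\mathbb Er=\sum_iq_i(r_i-r_{i+1})\ge\sum_iR(q_i)(x_i-x_{i+1})=\mathbb E[\varphi(U)s].$$

For part 2, the price $R(a_j)/a_j$ is the largest cost in block $j$. Increment $j$ is therefore taken exactly by ranks up to $a_j$, and $\mathbb Er=\sum_jR(a_j)(s_j-s_{j+1})$.

For part 3, take a fine grid $(q_i)$ containing the jumps of $\varphi$. Set $\theta_i=q_i^{-1}\int_0^{q_i}\varphi$, merging equal values. The points $(q_i,q_i\theta_i)$ lie on the convex graph of $\int_0^u\varphi$ and include all its nonzero vertices. The approximation follows from uniform continuity of $u^{-1}\int_0^u\varphi$.

Finally, by part 1 and (2), any mechanism with $\nu$ users costs at least $\mathbb E\min_v\varphi(U_v)^\beta=A_\nu$. To attain this, buy $\varphi_j^{\beta-1}$ units from a uniformly random user in the lowest occupied block $j$. Interim sizes are constant on blocks and nonincreasing, so part 2 supplies the interim rewards. ∎

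## Appendix II: Proofs of Lemmas 2 and 3

*Lemma 2.* A user's size depends only on his own type. The hypothesis and Lemma 1 therefore give $\mathbb E[YS]\le\mathbb EP$. By (2), pointwise,

$$\min\{(1-\beta)S^{-\alpha},C-\tau\}+\beta YS\ge\min\{Y^\beta,C-\tau\}.$$

Take expectations and add $\tau$. ∎

*Lemma 3.* Put $y_0=\varphi_0=0$ and

$$y_j=y_{j-1}+(\varphi_j-\varphi_{j-1})\,w_{j-1}^{1-M},\qquad d_j=y_j^\beta-y_{j-1}^\beta>0 .$$

Let $Y=y_j$ if the lowest occupied block is $j$, and let $Y=\infty$ if nobody is eligible.

Condition on one user's rank, lying in block $j$. Let $E_i$ be the event that all other ranks exceed $a_{i-1}$, so that $\Pr(E_i)=w_{i-1}^{M-1}$. Then

$$Y=\sum_{i\le j}(y_i-y_{i-1})\mathbb 1_{E_i},\qquad Y^\beta=\sum_{i\le j}d_i\mathbb 1_{E_i}.$$

The first identity shows that the conditional mean of $Y$ is $\varphi_j$, so Lemma 2 applies. The second, with Minkowski's inequality in the conditional $L^{1/\beta}$ norm, gives

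$$\varphi_j^\beta=\|Y^\beta\|_{1/\beta}\le\sum_{i\le j}d_iw_{i-1}^{M-n}.$$

Since $w_{i-1}\ge w_l$ for $i\le l$, it follows that

$$\sum_{j\le l}\varphi_j^\beta(w_{j-1}^n-w_j^n)\le\sum_{i\le l}d_iw_{i-1}^{M-n}(w_{i-1}^n-w_l^n)\le\sum_{i\le l}d_i(w_{i-1}^M-w_l^M).$$

Choose $l$ to be the number of blocks with $y_j^\beta\le C-\tau$. The last sum plus $(C-\tau)w_l^M$ then equals $\mathbb E\min\{Y^\beta,C-\tau\}$. Lemma 2 gives $\mathbb EW\ge H(\tau,l)$. ∎

## Appendix III: Proofs of Theorem 1 and Corollary 1

*Lower bound.* In the cost-only model, $H(0,k)=A_n$ and $H(0,l)=\infty$ for $l<k$. Lemma 3 gives $V_M\ge A_n$. Equality holds for a single type.

*Two integrals.* Put $X_v=1-U_v$ and $Z=\sum_vX_v^p$. Dirichlet's formula for the volume of an $\ell_p$ ball gives

$$\Pr(Z\le z)=\frac{\Gamma(1+1/p)^M}{\Gamma(1+M/p)}\,z^{M/p}=Jz^\alpha\qquad(0\le z\le1). \tag{6}$$

In particular, $J\le1$. Next, $\mathbb Ee^{-\lambda X_v^p}\le\int_0^\infty e^{-\lambda x^p}dx=\Gamma(1+1/p)\lambda^{-1/p}$. Insert this in the identity $\Gamma(1+\alpha)z^{-1-\alpha}=\int_0^\infty\lambda^\alpha e^{-\lambda z}d\lambda$. Since $\alpha-(M-1)/p=1/p$, we obtain, for $b>0$,

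$$\mathbb E\Big(b+\sum_{v=2}^MX_v^p\Big)^{-1-\alpha}\le\frac{\Gamma(1+1/p)^{M-1}}{\Gamma(1+\alpha)}\int_0^\infty\lambda^{1/p}e^{-\lambda b}\,d\lambda=Jb^{-1-1/p}. \tag{7}$$

*Upper bound.* The function $\sigma(u)=\varphi(u)^{\beta-1}(1-u)^{n-1}$ is nonincreasing, and $\bar s_j$ is its average on block $j$. By Lemma 1, the sizes $c\bar s_j$ are implementable for any $c>0$, with

$$\mathbb EP=cM\int_0^1\varphi\sigma=c\,\frac MnA_n .$$

Let $\Sigma=\sum_v\sigma(U_v)$. Then $S$ is the conditional mean of $c\Sigma$ given all users' blocks. By Jensen's inequality, $\mathbb ES^{-\alpha}\le c^{-\alpha}\mathbb E\Sigma^{-\alpha}$.

Put $f(u)=\varphi(u)^\beta(1-u)^n$, so that $\sigma(U_v)=X_v^pf(U_v)^{-1/\alpha}$. Jensen's inequality with weights $X_v^p/Z$ gives

$$\Sigma^{-\alpha}\le Z^{-1-\alpha}\sum_vX_v^pf(U_v).$$

In term $v$, condition on $U_v$ and apply (7) with $b=X_v^p$. This yields

$$\mathbb E\Sigma^{-\alpha}\le JM\int_0^1\frac{f(u)}{1-u}\,du=J\,\frac MnA_n .$$

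Hence $\mathbb EW\le[(1-\beta)c^{-\alpha}J+\beta c]\,\frac MnA_n$. At $c=J^{1-\beta}$, the right side equals $K_MA_n$.

*Sharpness.* For $0<\varepsilon<1/2$, define

$$\varphi_\varepsilon(u)=J\max\{1-u,\varepsilon\}^{-p-1},\qquad Y=(Z+\varepsilon^p)^{-1-\alpha}.$$

By (7), $\mathbb E[Y\mid U_v]\le\varphi_\varepsilon(U_v)$. Use Lemma 1 to choose distributions whose virtual costs converge uniformly to $\varphi_\varepsilon$ from above. For each of them, Lemma 2 and (6) give

$$V_M\ge J\alpha\int_0^1\frac{z^{\alpha-1}\,dz}{(z+\varepsilon^p)^\alpha}\ge J\alpha\int_0^1\frac{dz}{z+\varepsilon^p}\ge JM\ln\frac1\varepsilon. \tag{8}$$

The middle step uses $\alpha\le1$. Since $(p+1)\beta=n$, the values $A_n$ converge to $J^\beta(1+n\ln(1/\varepsilon))$. Letting $\varepsilon\to0$ shows that $\sup V_M/A_n\ge K_M$.

*The limit.* With $x=\alpha/M$,

$$\ln\frac{K_M}{K_\infty}=\beta\,\frac{\ln\Gamma(1+x)+\gamma x}{x}-\ln(1+x),$$

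which tends to zero with $x$. It is negative because $\beta<1$ and $\ln\Gamma(1+x)+\gamma x\le x\ln(1+x)$. To verify the latter, note that both sides and their first derivatives vanish at zero. Their second derivatives satisfy $\sum_{i\ge1}(i+x)^{-2}\le(1+x)^{-2}+(1+x)^{-1}$.

*Corollary 1.* Let $\varphi=\varepsilon$ on $(0,1-w]$ and $\varphi=1$ afterward, which two types realize. As $\varepsilon\to0$, we have $A_n/A_N\to w^{n-N}$. Let $w\to0$ and apply Theorem 1. ∎

## Appendix IV: Proof of Theorem 2

Write $w=1-u$, and let $\theta(u)$ be the cost at rank $u$. Extend the benchmark to real $\nu\ge1$ by $B_\nu=\int_0^1\theta(u)^\beta\nu w^{\nu-1}du$, which is nonincreasing in $\nu$. Convexity of $R$ gives $R(u)/u\le R(q_i)/q_i\le\theta_i$ on $(q_{i-1},q_i]$. Thus $R(u)\le u\theta(u)$.

*Upper bounds.* Assume $m\ge N$. We have

$$\varphi^\beta w^{n-1}=(\varphi R^{\beta-1}w^m)^\beta\,(R^\beta w^{m-1})^{1-\beta}.$$

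Integration by parts gives $\int\varphi R^{\beta-1}w^m=p\int R^\beta w^{m-1}$. Hölder's inequality therefore yields

$$A_n\le np^\beta\int_0^1R^\beta w^{m-1}\,du.$$

For $d\ge0$, we have $u^\beta w^d\le(uw^d)^\beta\le(1+d)^{-\beta}$. Take $d=m-\nu$ with $N\le\nu\le m$ and apply Theorem 1:

$$V_M\le\frac M\nu\,J^{1-\beta}\Big(\frac p{1+m-\nu}\Big)^\beta B_N .$$

When $m=N$, this is the upper bound in part 2. In general, choose $\nu=\max\{N,m/2\}$. Then $M/\nu\le2(1+\alpha)$ and $m-\nu\ge(m-N)/2$, which gives the upper bound in part 3.

*Lower bounds in parts 1 and 3.* Take $\varphi=\varepsilon+\mathbb 1_{u>a}$ with $0<a<1$. Refine the grid in Lemma 1, and then let $\varepsilon\to0$. We get $A_n\to(1-a)^n$ and

$$B_N\to\int_a^1\Big(\frac{u-a}u\Big)^\beta Nw^{N-1}du\le(Na)^{-\beta}(1-a)^{N+\beta}.$$

The inequality uses $u\ge a$, the substitution $u=a+(1-a)z$, and the Jensen bound $\int_0^1z^\beta N(1-z)^{N-1}dz\le N^{-\beta}$. By Theorem 1,

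$$\rho(M,N)\ge(Na)^\beta(1-a)^{m-N}.$$

If $m<N$, let $a\to1$ to obtain part 1. If $N\le m\le2N$, take $a=1/(m-N+2)$, for which $(1-a)^{m-N}\ge1/e$. If $m>2N$, use the bound $\rho\ge1$ given by a single type. The last two cases prove part 3.

*Lower bound in part 2.* Use the distributions of (8), with increasingly fine grids. The function $R_\varepsilon(u)=\int_0^u\varphi_\varepsilon$ is at most $(J/p)w^{-p}$, and also at most $J(1+1/p)\varepsilon^{-p}$. Apply the first bound for $w\ge\varepsilon$ and the second for $w<\varepsilon$. Since $p\beta=N$, the limit of $B_N$ is at most

$$N(J/p)^\beta\int_\varepsilon^1\frac{dw}{w(1-w)^\beta}+O(1)=N(J/p)^\beta\ln\frac1\varepsilon+O(1),$$

where $O(1)$ is uniform in $\varepsilon$. Divide (8) by this and let $\varepsilon\to0$. The result is $\rho\ge(M/N)J^{1-\beta}p^\beta$. ∎

## Appendix V: Proofs of Propositions 1 and 2

Let $Q$ be a sum of independent Bernoulli variables with mean $\mu>0$. Then $\mathbb E(Q+1)^{-1}=\int_0^1\mathbb Ez^Q\,dz\le\int_0^1e^{-\mu(1-z)}dz\le1/\mu$. Since $1/Q\le2/(Q+1)$ for $Q\ge1$, Jensen's inequality gives

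$$\mathbb E[Q^{-\alpha};\,Q>0]\le\min\{1,2/\mu\}^\alpha. \tag{9}$$

*Proposition 1.* Let $F_0(x)$ and $F(x)$ be the probabilities that every user has $\theta^\beta>x$, in the original and enlarged populations respectively. Then $F\le F_0^c$ and $B=\int_0^CF_0$.

Consider a level $x\in\{C,C/2,C/4,\dots\}$. Let $\Delta$ be the expected number of users in the enlarged population with $x/2<\theta^\beta\le x$, and put $L=-\ln F(x/2)$. Skip the level if $\Delta=0$ or $L=\infty$, since it then almost surely does not contain the cheapest user. At each of the finitely many remaining levels, offer an increment of some size $s$ at unit price $x^{1/\beta}$.

The expected number of users with $\theta^\beta\le x/2$ is at most $L$. The expected payment for this increment is thus at most $sx^{1/\beta}(L+\Delta)$. Conditioning on the absence of such users preserves independence and does not decrease the mean number in the level. By (9), the event that this level contains the cheapest user contributes at most $e^{-L}s^{-\alpha}\min\{1,2/\Delta\}^\alpha$ to $\mathbb ES^{-\alpha}$. Choosing $s$ by (2), the level costs at most

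$$xe^{-(1-\beta)L}(2+L)^\beta .$$

Put $\kappa=\alpha c/(c-1-\alpha)$. Then $2+L\le(2+\kappa)e^{L/\kappa}$ and $1-\beta-\beta/\kappa=1/c$. The level therefore costs at most

$$(2+\kappa)^\beta xF_0(x/2)\le4(2+\kappa)^\beta\int_{x/4}^{x/2}F_0 .$$

The event that all users have $\theta^\beta>C$ costs $CF(C)\le2\int_{C/2}^CF_0$. Summing these bounds proves the claim. ∎

*Proposition 2.* Use types $0,\dots,d$ with $\theta_i=\varepsilon^{-ip}$ and $\Pr(\text{type}\ge i)=\varepsilon^i$. For each $i$, offer $\varepsilon^{ip}$ units at price $\theta_i$. Each user receives at most $d+1$. The lowest type present is $i$ with probability at most $\varepsilon^{iM}$, and then $S^{-\alpha}\le\varepsilon^{-iM}$. Hence $V_M\le M(d+1)$.

A contract of finite cost gives every type a positive size, and sizes are nonincreasing in the type. With at most $d$ nonzero items, some adjacent types $i$ and $i+1$ therefore have the same size $s$. The incentive and participation constraints force a reward of at least $\theta_{i+1}s$ for type $0$. With probability at least $\varepsilon^{iM}$, we have $S\le Ms$. By (2), the cost is at least

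$$\varepsilon^{iM(1-\beta)}\big((1-\varepsilon)\theta_{i+1}\big)^\beta=(1-\varepsilon)^\beta\varepsilon^{-m},$$

which diverges as $\varepsilon\to0$. ∎

## Appendix VI: Proofs of Theorems 3 and 4

*Theorem 3.* Lowering a deadline to the largest eligible delay changes no user's choice and does not increase the cost. A contract that excludes every type costs $C=H(\tau,0)$. Lemma 3 thus gives $V_M\ge H^*$.

For the stated contract, write $l=l^*$ and let $D$ be the sum in (3). As in Appendix III, $\mathbb EP=(M/n)D$. Let $E$ be the event that the lowest rank $U_{(1)}$ is at most $a_l$. It is determined by the users' blocks and has probability $1-w_l^M$.

Set $\sigma=0$ beyond $a_l$. Conditional Jensen and the bound $\Sigma\ge\sigma(U_{(1)})$ give

$$\mathbb E[S^{-\alpha};E]\le\int_0^{a_l}\sigma(u)^{-\alpha}M(1-u)^{M-1}du=\frac MnD,$$

because $M-1-\alpha(n-1)=n-1$. Consequently,

$$\mathbb EW\le\tau^*+\frac MnD+(C-\tau^*)w_l^M\le\frac MnH^* .$$

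Finally, $M/n<M/m=1+\alpha$. ∎

*Theorem 4.* Let $x=B_N^{M/(M+N)}C^{N/(M+N)}\le C$. Offer one item at unit price $x^{1/\beta}$ with deadline $x$, and let $Q$ count the users who accept. Every user with $G\le x$ accepts. Markov's inequality gives $\Pr(G>x)^N\le B_N/x$, so

$$C\Pr(Q=0)\le C(B_N/x)^{M/N}=x .$$

If $\mathbb EQ=0$, this already bounds the cost. Otherwise, by (9) and (2), some item size makes the data loss on $\{Q>0\}$ plus the payment term at most $2^\beta x$. The deadline adds at most $x$, so the total is at most $4x$.

For the converse, put $w=\Lambda^{-1/(M+N)}$. Give all users the same cost $\theta$. Let the delay be $Cw^M$ with probability $w$ and zero otherwise. A deadline of at least $Cw^M$ costs at least $Cw^M$. A shorter deadline leaves no eligible user with probability $w^M$, so it also costs at least $Cw^M$. As $\theta\to0$, we have $B_N\to Cw^{M+N}=C/\Lambda$. Hence $\liminf V_M/B_N\ge w^{-N}=\Lambda^{N/(M+N)}$. ∎

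## References

[1] N. Ding, Z. Fang, and J. Huang, "Optimal contract design for efficient federated learning with multi-dimensional private information," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 1, 2021.

[2] J. Kang, Z. Xiong, D. Niyato, S. Xie, and J. Zhang, "Incentive mechanism for reliable federated learning: A joint optimization approach to combining reputation and contract theory," *IEEE Internet Things J.*, vol. 6, no. 6, 2019.

[3] R. B. Myerson, "Optimal auction design," *Math. Oper. Res.*, vol. 6, no. 1, 1981.

[4] S. Dasgupta and D. F. Spulber, "Managing procurement auctions," *Inf. Econ. Policy*, vol. 4, no. 1, 1989.

[5] Y. Hu, M. J. Wainwright, and S. Bates, "Buying data of unknown quality: Statistical information procurement auctions," 2026, arXiv:2604.08821.

[6] N. Ananthakrishnan, A. Fallah, and M. I. Jordan, "Signaling in data markets via free samples," 2026, arXiv:2602.16919.

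[7] Y. Chen, N. Immorlica, B. Lucier, V. Syrgkanis, and J. Ziani, "Optimal data acquisition for statistical estimation," 2017, arXiv:1711.01295.

[8] D. Bergemann, T. Heumann, and S. Morris, "Procurement without priors: A simple mechanism and its notable performance," 2025, arXiv:2512.09129.

[9] J. Bulow and P. Klemperer, "Auctions versus negotiations," *Amer. Econ. Rev.*, vol. 86, no. 1, 1996.

[10] A. Eden, M. Feldman, O. Friedler, I. Talgam-Cohen, and S. M. Weinberg, "The competition complexity of auctions: A Bulow-Klemperer result for multi-dimensional bidders," 2016, arXiv:1612.08821.

[11] J. Brustle, J. Correa, P. Dütting, T. Ezra, M. Feldman, and V. Verdugo, "The competition complexity of prophet inequalities," 2024, arXiv:2402.11084.

[12] Y. Azar and I. Biran, "Competition complexity of min-prophet inequalities," 2026, arXiv:2611.39782.

[13] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge Univ. Press, 1952.
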